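# A Cube-Root Law for Repairing Permutation Invariance in Finite-State Recurrent Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen-Karlik, Ben David and Globerson proved that a recurrent network is permutation invariant when their pairwise regularizer, SIRE, vanishes. We ask what follows when it is merely small. We consider finite-state RNNs that read $n$ independent uniform letters from an alphabet of size $k$. Suppose that swapping two consecutive inputs changes the state with probability $\varepsilon$, and let $\eta=\varepsilon+1/n\le 1/2$. We show that the RNN can be made exactly invariant, from every initial state, by adding $O(k\log(k/\eta))$ bits of memory and changing an $O(k^5\eta^{1/3}\log^2(1/\eta))$ fraction of its transitions, weighted by how often they are used.

For every $k\ge3$ we construct RNNs showing that the exponent $1/3$ is optimal, however much memory is added. The cube root comes from the ability of an RNN to forget: when every input permutes the states and the states are weighted uniformly, the optimal exponent for such repairs is $1/2$.

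## 1 Introduction

Many learning tasks have inputs whose order carries no information. Most models for these tasks have the symmetry built into the architecture, for example through sum pooling (Zaheer et al., 2017). Cohen-Karlik et al. (2020) proposed to learn it instead. They train an ordinary recurrent network with a penalty, SIRE, which takes a state visited by the network, feeds it two inputs in both orders, and compares the results. They proved that a network with zero penalty is permutation invariant.

A trained network will rarely have zero penalty, and this raises a question about the method. Is a network with small SIRE an invariant network with a few faulty transitions? Or can it pass almost all pairwise tests while being far from every invariant network?

We answer this question for finite-state RNNs with independent uniform inputs, allowing the invariant network to use additional states. For a fixed alphabet of at least three letters and sufficiently long sequences, the worst-case fraction of transitions that must be changed at swap error $\varepsilon$ lies between constant multiples of

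$$\left(\frac{\varepsilon}{\log(1/\varepsilon)}\right)^{1/3}\qquad\text{and}\qquad \varepsilon^{1/3}\log^2(1/\varepsilon).$$

The upper bound does not depend on the number of states. To our knowledge, earlier results of this type require every input to permute the states (Arzhantseva and Păunescu, 2015; Becker and Mosheiff, 2021). That requirement excludes resets, saturation and running maxima.

Removing the requirement changes the answer, because SIRE samples states from the network's own trajectories. A network that can forget is able to arrange that its violations occur at states it almost never visits. In $T$ steps the letter counts drift by about $\sqrt T$. The network therefore only needs to check, once every $T$ steps, whether it is getting close to a violation. The check itself depends on the order, but only slightly. Balancing these effects gives the cube root.

Section 2 sets up the problem. Section 3 gives the lower bound and Section 4 the repair theorem. Sections 5 and 6 cover related work and limitations, and Appendix A contains the deferred proofs.

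## 2 Formulation

A *finite-state RNN* has a finite state set $\mathcal S$, an alphabet $\mathcal X=\{1,\dots,k\}$ with $k\ge2$, an initial state $s_0$, and an update $f:\mathcal S\times\mathcal X\to\mathcal S$. We write $s\cdot w$ for the state reached from $s$ after reading the word $w$. Any finite-precision RNN on tokens has this form.

Throughout, random letters are independent and uniform, logarithms are natural, and $|v|$ is the sup norm. Total variation distance is denoted by $\mathrm{TV}$, and $c,C$ denote positive absolute constants.

SIRE obtains its states by running the network on random subsets of the training sequences. We take the size of the subset to be uniform.

**Definition 1.** Let $\mu_n$ be the law of the state reached from $s_0$ after $M$ random letters, where $M$ is uniform on $\{0,\dots,n-1\}$. A triple $(s,x,y)$ is a *violation* if $s\cdot xy\ne s\cdot yx$. The *swap error* is
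$$\varepsilon_n(f)=\Pr_{s\sim\mu_n,\;x,y}[s\cdot xy\ne s\cdot yx].$$

For one-hot states, $R_{SIRE}(f)=2\varepsilon_n(f)$. More generally, $\varepsilon_n(f)\le R_{SIRE}(f)/\kappa^2$ if distinct states are at Euclidean distance at least $\kappa$.

**Definition 2.** A *repair* of $f$ is an update $f'$ on a state set $\mathcal S'\supseteq\mathcal S$ that has no violations. Its *cost* is
$$\mathrm{dist}_n(f,f')=\Pr_{s\sim\mu_n,\;x}[f'(s,x)\ne f(s,x)].$$

By the pairwise criterion of Cohen-Karlik et al., a repair is subset-permutation invariant from every initial state. Asking for invariance only from $s_0$ would be too weak, since making $s_0$ absorbing achieves it.

The cost has a direct meaning for neural networks. With one-hot encodings, any $f$ is computed by a ReLU update with one hidden unit $\mathrm{ReLU}(s_i+x_j-1)$ for each transition. Changing a transition changes the outgoing weights of one unit.

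## 3 RNNs That Hide Their Violations

In this section we construct networks that have very small swap error and are expensive to repair.

**Theorem 3.** For every $k\ge3$ and every sufficiently small $\varepsilon>0$, there is a finite-state RNN $f$ such that, for all sufficiently large $n$, we have $\varepsilon_n(f)\le\varepsilon$ and every repair $f'$ satisfies
$$\mathrm{dist}_n(f,f')\ge\frac ck\left(\frac{\varepsilon}{\log(1/\varepsilon)}\right)^{1/3}.$$
This includes repairs with infinitely many states.

The network walks on a torus and flips a bit whenever it crosses a slit. Two paths that pass on opposite sides of an end of the slit produce different bits. A pairwise swap detects this only next to the end, and the network switches the slit off before it gets there.

*Proof.* Let $W$ be a large integer, and set
$$L=12W+1,\qquad T=\left\lfloor \frac{W^2}{32\log W}\right\rfloor .$$

**The network.** Letters move a position $z\in\mathbb Z_L^2$ by
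$$m_1=(1,0),\quad m_2=(0,1),\quad m_3=(-1,-1),\quad m_x=0\ \text{ for }x>3.$$
These moves have mean zero. Let $Y=\{0,\dots,6W\}$. A step from $z$ *crosses the slit* if $z_2\in Y$ and the step goes from column $0$ to column $1$ or from column $1$ to column $0$.

The ends of the slit are $P_0=(0,0)$ and $P_1=(0,6W)$. Let $D$ be the set of positions within sup distance $W$ of an end.

A state is a tuple $(j,z,b,\phi)$ consisting of a clock $j\in\mathbb Z_T$, a position $z$, a bit $b$, and a flag $\phi\in\{\mathrm{on},\mathrm{off}\}$. On letter $x$ the network does the following.

1. It flips $b$ if the flag is on and the step crosses the slit.
2. It adds $m_x$ to $z$ and $1$ to $j$.
3. If now $j=0$, it sets the flag to on if $z\notin D$, and to off otherwise.

The initial state is $(0,P_0,0,\mathrm{off})$. We call one period of the clock an *epoch*.

**The state distribution.** For any fixed word read from the start of an epoch, the induced map on pairs $(z,b)$ is a bijection. The Markov chain of these pairs at the starts of epochs therefore preserves the uniform distribution.

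This chain is irreducible. The differences between possible displacements in one epoch include $(1,-1)$ and $(2,1)$. These generate $\mathbb Z_L^2$, since their determinant is $3$ and $L$ is coprime to $3$. So every position can be reached from every other. Moreover, from position $(3W,3W)$ the epochs $1^L2^{T-L}$ and $2^T$ lead to the same position with opposite bits. The bits remain opposite under any common continuation.

It follows that $\mu_n$ converges to the following law $\mu$. The clock $j$ is uniform. The displacement $\xi\in\mathbb Z^2$ since the start of the epoch is a sum of $j$ random moves. The pair $(z,b)$ is uniform and independent of $(j,\xi)$. The flag is on exactly when $z-\xi\notin D$. Hoeffding's inequality gives, for each $j$,
$$\Pr[\,|\xi|\ge W/2\,]\le4e^{-W^2/(8T)}\le4W^{-4}.\tag{1}$$

**The swap error.** The two orders of a pair of letters always give the same clock and position.

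Suppose $j\ne T-1$. Both letters are then processed under the same flag, and the final flags agree. The two paths pass between columns $0$ and $1$ equally often modulo $2$. Hence the bits can differ only if the flag is on, $z_1$ is within $2$ of $0$, and the rows $z_2-1,z_2,z_2+1$ meet both $Y$ and its complement. In that case $z$ is within $2$ of an end, while $z-\xi\notin D$. By (1), this has probability at most $4W^{-4}$.

Suppose $j=T-1$. A violation requires a flip in one of the two orders, or different new flags. So either $z_1$ is within $2$ of $0$, or $z$ is within $1$ of both $D$ and its complement. This allows $O(W)$ of the $L^2$ positions.

The swap error under $\mu$ is therefore at most
$$4W^{-4}+O\!\left(\frac1{TW}\right)\le\frac{C\log W}{W^3}.\tag{2}$$

**The cost of a repair.** Call a state *heavy* if its flag is on and its position is at distance at least $2W$ from both ends. By (1), every heavy state has $\mu$-mass at least $1/(4TL^2)$. For large $n$, it has $\mu_n$-mass at least $1/(8TL^2)$.

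For integers $2W\le r\le3W$ and $0\le j\le T/2$, start at the state $(j,(-r,-r),0,\mathrm{on})$ and read either of the words
$$1^{2r}2^{2r}\qquad\text{and}\qquad 2^{2r}1^{2r}.$$
Since $T/2+12W<T$, both runs stay within one epoch. They follow the boundary of the square of radius $r$ around $P_0$, so they visit only heavy states.

The first run passes from column $0$ to column $1$ in row $-r\notin Y$. The second does so in row $r\in Y$. They therefore end with different bits. The words are permutations of each other, so every repair changes a transition in one of the two runs.

Different pairs $(r,j)$ use disjoint sets of transitions. Indeed, the position of a visited state determines $r$ and the number $z_1+z_2+2r$ of steps taken so far, and its clock then determines $j$. There are at least $WT/2$ pairs, so
$$\mathrm{dist}_n(f,f')\ge\frac{WT}{2}\cdot\frac1{8kTL^2}\ge\frac{c}{kW}.\tag{3}$$

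Finally, take $W=\lceil C_1(\log(1/\varepsilon)/\varepsilon)^{1/3}\rceil$ for a large constant $C_1$. Then (2) is at most $\varepsilon/2$, so $\varepsilon_n(f)\le\varepsilon$ for large $n$. The theorem follows from (3). ∎

The bound also holds if a repair may merge states, provided it retains the output bit. Let $f'$ have no violations, and let $\pi:\mathcal S\to\mathcal S'$ send states with different bits to different states. The same runs show that $f'(\pi(s),x)\ne\pi(s\cdot x)$ with probability at least $c/(kW)$.

## 4 Repairing an RNN with Small SIRE

We now show that, for a fixed alphabet and long sequences, no finite-state RNN is worse than this example by more than logarithmic factors.

### 4.1 General RNNs

**Theorem 4.** Let $f$ be a finite-state RNN on $k\ge2$ letters, and suppose that $\eta=\varepsilon_n(f)+1/n\le1/2$. Then $f$ has a repair $f'$ with at most $|\mathcal S|(4k\eta^{-1/3})^k$ states such that
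$$\mathrm{dist}_n(f,f')\le Ck^5\,\eta^{1/3}\log^2(1/\eta).$$

The proof has two stages. We first place the states in a metric space on which the letters act by exactly commuting isometries. We then round this continuous object to a transition table.

**Definition 5.** Let $\lambda$ be a distribution on $\mathcal S$, and let $\nu_x$ be the law of $s\cdot x$ for $s\sim\lambda$. An *$\alpha$-embedding* of $(f,\lambda)$ consists of

- a metric space with metric $d\le1$,
- an action $(\tau_v)_{v\in\mathbb Z^k}$ of $\mathbb Z^k$ on it by isometries, and
- points $(p_s)_{s\in\mathcal S}$ with $d(p_s,p_t)=1$ whenever $s\ne t$,

such that
$$\mathbb E_{s\sim\lambda,\,x}\,d(\tau_{e_x}p_s,\,p_{s\cdot x})\le\alpha,\qquad \mathbb E_x\,\mathrm{TV}(\nu_x,\lambda)\le\alpha .$$

**Lemma 6.** Suppose all states are reachable from $s_0$, and $\delta=(k\eta)^{1/3}\le1$. Then there is a distribution $\lambda$ with $\mathrm{TV}(\lambda,\mu_n)\le\delta$ such that $(f,\lambda)$ has an $\alpha$-embedding with $\alpha=(12+5\log k)\delta$.

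**Lemma 7.** Suppose $(f,\lambda)$ has an $\alpha$-embedding with $0<\alpha\le1/2$. Then $f$ has a repair $f'$ with at most $|\mathcal S|(4k/\alpha)^k$ states such that
$$\Pr_{s\sim\lambda,\,x}[f'(s,x)\ne f(s,x)]\le Ck^4\alpha\log^2(1/\alpha).$$

Both lemmas are proved in Appendix A.

*Proof of Theorem 4.* Unreachable states have zero weight. We remove them and restore them at the end as absorbing states.

Let $\delta$ and $\alpha$ be as in Lemma 6, so that $\eta^{1/3}\le\alpha\le Ck\eta^{1/3}$. If $\alpha>1/2$, the claimed bound exceeds $1$ for a suitable constant, and $f'(s,x)=s$ suffices. Otherwise, apply Lemma 6 and then Lemma 7. Replacing $\lambda$ by $\mu_n$ increases the cost by at most $\delta$. ∎

The repair built in Lemma 7 is a disjoint union of counters. Each one stores the vector of letter counts modulo a lattice, as the parity network of Cohen-Karlik et al. does.

### 4.2 Reversible RNNs

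Call $f$ *reversible* if every letter permutes $\mathcal S$. If all states of such a network are reachable, then $\mu_n$ tends to the uniform distribution. The next result shows that the overwriting of the flag in Section 3 is essential.

**Proposition 8.** Measure swap error and cost under the uniform distribution on $\mathcal S$. A reversible finite-state RNN with swap error $0<\varepsilon\le1/2$ has a finite repair of cost at most $Ck^5\sqrt\varepsilon\log^2(1/\varepsilon)$. For each $k\ge2$, the exponent $1/2$ is optimal.

The proof, also in Appendix A, applies Lemma 7 to a different embedding.

## 5 Related Work

Research on permutation invariant models has largely concerned architectures that impose the symmetry or average over orders, and their expressive power (Zaheer et al., 2017; Murphy et al., 2019; Wagstaff et al., 2022). Cohen-Karlik et al. (2020) introduced SIRE and analyzed the case in which it vanishes. Ong and Veličković (2022) regularize a binary aggregator towards the monoid axioms. Our subject is what a small positive value of the pairwise penalty guarantees.

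The closest mathematical results concern almost commuting permutations. Arzhantseva and Păunescu (2015) proved that they are close to commuting permutations of the same set. Becker and Mosheiff (2021) obtained a rate $O_k(\varepsilon^{1/D_k})$, with $D_k$ growing exponentially in $k$, and a lower bound of order $\varepsilon^{1/k}$.

Repairs that enlarge the set appear in Becker and Lubotzky (2020), where the added fraction tends to zero, and in Ioana (2020), where it is unrestricted. Our repairs are of the second kind, so our upper bounds do not address the same-set problem. They do apply to arbitrary maps, with an exponent independent of $k$ and a constant polynomial in $k$.

Several ingredients come from earlier work.

- The slit torus is a branched double cover. Lazarovich et al. (2019) study approximate actions through branched covers.
- Inserting a letter into a random word is a quantitative form of the invariance principle of Choquet and Deny (1960).
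- The gap between near-periods and non-periods in Lemma 7 is in the spirit of the majority arguments of Becker and Chapman (2020).
- The random partition in Lemma 7 is due to Călinescu et al. (2005).

## 6 Discussion

For finite-state RNNs on independent uniform inputs, the pairwise criterion behind SIRE is stable when additional states are allowed. On long sequences over a fixed alphabet of at least three letters, its rate is the cube root, up to logarithmic factors. To guarantee a repair of cost $\delta$ from the swap error alone, one must drive that error down to about $\delta^3$.

The guarantee concerns the transition table. Started from the same $s\sim\mu_n$, a network and its repair agree for $m$ steps with probability at least $1-m(\mathrm{dist}_n(f,f')+1/n)$. They need not agree over a whole long sequence.

For two letters, Theorem 4 and the example in Proposition 8 place the optimal exponent between $1/3$ and $1/2$, and we do not know its value. We have not optimized the logarithms or the dependence on $k$ and $n$. Continuous state spaces and dependent inputs are not covered.

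## Appendix A: Missing Proofs

### A.1 Embeddings from Random Maps

Both of our embeddings come from a random map that assigns a state to each vector of letter counts. Below, $H$ denotes Shannon entropy.

**Lemma 9.** Let $\omega$ and $u\in\mathbb N^k$ be independent random variables, and let $g_\omega:\mathbb N^k\to\mathcal S$. Suppose the law $\lambda$ of $g_\omega(u)$ has full support, and
$$\mathbb E_x\,\mathrm{TV}\big(\mathrm{law}(u),\mathrm{law}(u+e_x)\big)+\Pr_{\omega,u,x}\big[g_\omega(u+e_x)\ne g_\omega(u)\cdot x\big]\le\beta .$$
Then $\mathbb E_x\mathrm{TV}(\nu_x,\lambda)\le\beta$, and $(f,\lambda)$ has an $\alpha$-embedding with
$$\alpha=2\beta+H(\lambda)-\mathbb E_xH(\nu_x).$$

*Proof.* Let $Q$ be the law of $(\omega,u,g_\omega(u))$, and let $Q_x$ be the law of $(\omega,u+e_x,g_\omega(u)\cdot x)$. Comparing both with the law of $(\omega,u+e_x,g_\omega(u+e_x))$ gives $\mathbb E_x\mathrm{TV}(Q,Q_x)\le\beta$. Their third marginals are $\lambda$ and $\nu_x$, which proves the first claim.

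Take the space of probability measures on pairs $(\omega,u)$ with $u\in\mathbb Z^k$, with $d=\mathrm{TV}$. Let $\tau_v$ translate $u$ by $v$. Let $p_s$ be the conditional law of $(\omega,u)$ given $g_\omega(u)=s$. These measures are mutually singular, so their pairwise distances equal $1$.

Put $\theta_x(s)=\lambda(s)/\nu_x(s\cdot x)\le1$. Under $Q_x$, the conditional law of the first two coordinates given that the third equals $t$ is
$$q_{x,t}=\sum_{s:\;s\cdot x=t}\theta_x(s)\,\tau_{e_x}p_s .$$
Hence
$$d(\tau_{e_x}p_s,\,q_{x,s\cdot x})\le1-\theta_x(s)\le\log\frac1{\theta_x(s)}.$$
The mean of the right side over $s\sim\lambda$ is $H(\lambda)-H(\nu_x)$, which is therefore nonnegative.

Next, compare $Q_x$ with the measure that has third marginal $\nu_x$ and conditional laws $p_t$. This gives
$$\mathbb E_{t\sim\nu_x}\,d(q_{x,t},p_t)\le \mathrm{TV}(Q_x,Q)+\mathrm{TV}(\lambda,\nu_x)\le2\,\mathrm{TV}(Q_x,Q).$$
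The triangle inequality and an average over $x$ complete the proof. ∎

### A.2 Proof of Lemma 6

**The random map.** Let $\omega$ consist of a state $s\sim\mu_n$, reached after $M$ letters as in Definition 1, and independent uniform times $U_{x,i}\in[0,1]$ for $x\in\mathcal X$ and $i\ge1$.

For $u\in\mathbb N^k$, sort the times $U_{x,i}$ with $i\le u_x$ and record their letters. This gives a word $w(u)$. Set $g_\omega(u)=s\cdot w(u)$. Note that $w(u+e_x)$ is obtained by inserting one copy of $x$ into $w(u)$.

Let the coordinates of $u$ be independent Poisson variables of mean $\delta^{-2}$. The length $N$ of $w(u)$ satisfies
$$\mathbb EN=k\delta^{-2}\ge1,\qquad \eta\,\mathbb EN=\delta .$$
Given $N$, the word $w(u)=y_1\cdots y_N$ is uniform and independent of $(M,s)$. Thus $\lambda$ is the law of the state after $M+N$ random letters. It has full support, and $\mathrm{TV}(\lambda,\mu_n)\le\mathbb EN/n\le\delta$.

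**Bounding $\beta$.** The law of $u+e_x$ has density $\delta^2u_x$ with respect to the law of $u$. Their distance is therefore $\tfrac12\mathbb E|\delta^2u_x-1|\le\delta/2$.

Move the inserted letter $x$ to the end of the word, one swap at a time. This shows that $g_\omega(u+e_x)=g_\omega(u)\cdot x$ unless $(s\cdot y_1\cdots y_j,\,x,\,y_{j+1})$ is a violation for some $0\le j<N$.

The event $M+N>n$ has probability at most $\mathbb EN/n$. Outside it, $M+j\le n-1$ for all $j<N$. For fixed $N$ and $j<N$, the law of $s\cdot y_1\cdots y_j$ restricted to the event $M+j\le n-1$ is pointwise at most $\mu_n$. A union bound gives
$$\Pr[g_\omega(u+e_x)\ne g_\omega(u)\cdot x]\le\big(1/n+\varepsilon_n(f)\big)\,\mathbb EN=\delta .$$
So Lemma 9 applies with $\beta=2\delta$.

**Bounding the entropy loss.** Let $\bar\nu=\mathbb E_x\nu_x$, so that $\nu_x\le k\bar\nu$. For $0<b<a\le kb$ we have
$$a\log\frac ab=(a-b)\log\frac ab+b\log\frac ab\le(1+\log k)(a-b).$$
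Also, $\mathbb E_x\mathrm{TV}(\nu_x,\bar\nu)\le2\,\mathbb E_x\mathrm{TV}(\nu_x,\lambda)\le4\delta$. Therefore
$$H(\bar\nu)-\mathbb E_xH(\nu_x)=\mathbb E_x\,\mathrm{KL}(\nu_x\|\bar\nu)\le4(1+\log k)\delta.\tag{4}$$

Let $\sigma_i$ be the law of the state reached from $s_0$ after $i+N$ random letters, and let $\sigma$ be the average of $\sigma_1,\dots,\sigma_{n-1}$. Then
$$\lambda=(1-\tfrac1n)\sigma+\tfrac1n\sigma_0,\qquad \bar\nu=(1-\tfrac1n)\sigma+\tfrac1n\sigma_n .$$
The entropy of a mixture is at least the mean entropy of its components, and exceeds it by at most the entropy of the weights. Here the weights have entropy at most $2/\sqrt n\le2\delta$. Moreover, $H(N)\le1+\mathbb EN$, so
$$H(\sigma_0)\le H(N)+\mathbb EN\log k\le(2+\log k)\,\mathbb EN .$$
It follows that
$$H(\lambda)-H(\bar\nu)\le2\delta+H(\sigma_0)/n\le(4+\log k)\delta.\tag{5}$$
Adding $2\beta=4\delta$ to (4) and (5) gives $(12+5\log k)\delta$. ∎

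### A.3 Proof of Lemma 7

We use the Steinitz lemma in the form of Grinberg and Sevast'yanov (1980): *for any norm on $\mathbb R^k$, finitely many vectors of norm at most $b$ that sum to zero can be ordered so that every partial sum has norm at most $kb$.*

Write
$$\ell(s,x)=d(\tau_{e_x}p_s,p_{s\cdot x}),\qquad \|v\|_s=d(\tau_vp_s,p_s).$$
The function $\|\cdot\|_s$ is symmetric and subadditive.

Let $K=\lceil1/\alpha\rceil$. Let $\rho(s)\ge1$ be the minimum of $K$ and the smallest $|v|$ for which $\tfrac15<\|v\|_s<\tfrac45$. If there is no such $v$, set $\rho(s)=K$.

**Step 1: $\rho$ is usually large.** For a word $w$ with count vector $u$, put $F_w(s)=d(\tau_up_s,p_{s\cdot w})\in[0,1]$. The triangle inequality gives $F_{xw}(s)\le\ell(s,x)+F_w(s\cdot x)$. Hence
$$\mathbb E_\lambda F_{xw}\le\mathbb E_\lambda\ell(\cdot,x)+\mathrm{TV}(\nu_x,\lambda)+\mathbb E_\lambda F_w .$$
By induction, $\mathbb E_\lambda F_w\le2kR\alpha$ if each letter occurs at most $R$ times in $w$.

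Fix an integer $r\ge1$, and let $R=4kr$ and $B=\{0,\dots,R-1\}^k$. Call $u\in B$ *accurate for $s$* if $\tau_up_s$ is within $1/10$ of some $p_t$. By Markov's inequality, applied twice, the states for which more than a quarter of $B$ is inaccurate have $\lambda$-mass at most $320k^2r\alpha$.

Let $s$ be any other state, and let $|v|\le r$. At most a quarter of the points $u\in B$ have $u+v\notin B$. So there is a $u$ for which $u$ and $u+v$ both lie in $B$ and are both accurate. Distances between the points $p_t$ are $0$ or $1$. Thus $\|v\|_s=d(\tau_{u+v}p_s,\tau_up_s)$ is within $1/5$ of $0$ or of $1$.

We conclude that $\Pr_\lambda[\rho\le r]\le320k^2r\alpha$ for $r<K$, and so
$$\mathbb E_\lambda\frac1\rho=\frac1K+\sum_{r=1}^{K-1}\frac{\Pr_\lambda[\rho\le r]}{r(r+1)}\le\alpha+320k^2\alpha\log K.\tag{6}$$

**Step 2: partitioning the states.** View each transition $(s,x)$ as an edge from $s$ to $s\cdot x$, of length
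$$\ell'(s,x)=\ell(s,x)+1/\rho(s).$$
Walks may use edges in either direction. An edge labelled $x$ contributes $e_x$ to the *displacement* of a walk when used forwards, and $-e_x$ when used backwards. A walk from $s$ to $t$ with displacement $v$ satisfies
$$d(\tau_vp_s,p_t)\le\text{the length of the walk}.\tag{7}$$
From now on, distances between states are shortest-walk distances.

Set $\Delta=1/(25k)$. A walk of length at most $\Delta$ has at most $K$ edges. By (7), two such walks with the same start and displacement have the same end, because $2\Delta<1$. A ball of radius $\Delta$ therefore contains at most $(2K+1)^k$ states.

Choose a radius uniformly from $[\Delta/2,\Delta]$ and, independently, a uniform ordering of $\mathcal S$. Assign each state to the first state in the ordering that lies within this radius of it, and call that state its *center*. States with the same center form a *cluster*. Keep an edge if its length is at most $\Delta$ and its ends lie in the same cluster.

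Consider an edge of length $\ell'$. List the states within $\Delta$ of either end as $c_1,\dots,c_m$, in increasing order of distance to the nearer end. Then $m\le2(2K+1)^k$.

If the ends are separated, the first state in the ordering that covers either end covers exactly one of them. For this state to be $c_i$, the radius must fall in an interval of length at most $\ell'$, and $c_i$ must precede $c_1,\dots,c_{i-1}$. The probability of this is at most $2\ell'/(i\Delta)$.

Summing over $i$, and accounting for edges longer than $\Delta$, an edge is discarded with probability at most $(3+2\log m)\ell'/\Delta$. Give the edge $(s,x)$ weight $\lambda(s)/k$. By (6), there is a partition whose discarded edges have total weight at most
$$\frac{3+2\log m^*}{\Delta}\big(2\alpha+320k^2\alpha\log K\big)\le Ck^4\alpha\log^2(1/\alpha),\tag{8}$$
where $m^*=2(2K+1)^k$. Fix such a partition.

**Step 3: each cluster embeds in an abelian group.** Fix a cluster, and let $A$ be the ball of radius $\Delta$ around its center. Choose $o\in A$ maximizing $\rho$, and put $\rho^*=\rho(o)$. Every edge with both ends in $A$ has length at least $1/\rho^*$.

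For each $s$ in the cluster, choose a walk from $o$ to $s$ through the center that stays in $A$ and has length at most $2\Delta$. Its displacement $a(s)$ satisfies
$$|a(s)|\le2\Delta\rho^*,\qquad d(\tau_{a(s)}p_o,p_s)\le2\Delta .$$

For a kept edge $(s,x)$ in the cluster, the vector $v=a(s)+e_x-a(s\cdot x)$ is the displacement of a closed walk at $o$. This walk stays in $A$ and has length at most $5\Delta$. Hence
$$|v|\le5\Delta\rho^*,\qquad\|v\|_o\le5\Delta\le1/5.\tag{9}$$
Let $\Lambda\subseteq\mathbb Z^k$ be the subgroup generated by these vectors. We claim that $s\mapsto a(s)+\Lambda$ is injective on the cluster.

Suppose $h=a(s)-a(t)\in\Lambda$. Write $h=v_1+\dots+v_q$, where each $v_i$ is a generator or its negative. The vectors $v_1,\dots,v_q,-h$ sum to zero and have norm at most $5\Delta\rho^*$. Order them by the Steinitz lemma, and rotate the order cyclically so that $-h$ comes last. The rotation at most doubles the bound on partial sums. We obtain an order of the $v_i$ in which every partial sum has norm at most $10k\Delta\rho^*<\rho^*$.

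We show by induction that every partial sum $y$ has $\|y\|_o\le1/5$. By (9) and subadditivity, adding the next vector gives a value of at most $2/5$. Since the new sum has norm less than $\rho(o)$, that value is in fact at most $1/5$.

In particular $\|h\|_o\le1/5$. Therefore $d(p_s,p_t)\le4\Delta+1/5<1$, and $s=t$.

**Step 4: making the group finite.** Suppose $V=\mathrm{span}(\Lambda)\ne\mathbb R^k$. The squared Euclidean distances of $e_1,\dots,e_k$ from $V$ sum to $k-\dim V\ge1$. So some $e_i$ is at distance at least $1/\sqrt k$ from $V$.

Adjoin $2kKe_i$ to $\Lambda$. Each new element is at Euclidean distance at least $2\sqrt kK$ from $V$, so it has sup norm greater than $K$. Since $|a(s)-a(t)|\le K$, the map in Step 3 remains injective.

Repeat until $\Lambda$ has full rank. It then contains $k$ independent vectors of Euclidean norm at most $2kK$. Hadamard's inequality gives
$$|\mathbb Z^k/\Lambda|\le(2kK)^k\le(4k/\alpha)^k .$$

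Let $\mathcal S'$ be the disjoint union of these groups, one for each cluster, and identify $s$ with $a(s)+\Lambda$. Let the letter $x$ act by adding $e_x$. This update has no violations. By the definition of $\Lambda$, it agrees with $f$ on every kept edge, so (8) bounds its cost. ∎

### A.4 Proof of Proposition 8

**Upper bound.** Let $R=\lceil(k\varepsilon)^{-1/2}\rceil$. In Lemma 9, take $\omega=s$ uniform on $\mathcal S$, take $u$ uniform on $\{0,\dots,R-1\}^k$, and set
$$g_s(u)=s\cdot1^{u_1}2^{u_2}\cdots k^{u_k}.$$
By reversibility, $\lambda$ and every $\nu_x$ are uniform, so the entropy term vanishes.

The laws of $u$ and $u+e_x$ are at distance $1/R$. Moving an extra $x$ to the end of the word takes at most $R-1$ swaps with each letter, and each swap occurs at a uniformly distributed state. We may therefore take $\beta=2\sqrt{k\varepsilon}$, since
$$1/R+(R-1)k\varepsilon\le2\sqrt{k\varepsilon}.$$
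Apply Lemma 7 with $\alpha=4\sqrt{k\varepsilon}$. If $\alpha>1/2$, the claimed bound is trivial.

**Lower bound.** In the network of Section 3, remove the clock, keep the flag permanently on, and set $m_x=0$ for all $x\ge3$. The result is reversible. It has $2L^2$ states, all reachable, and is defined for every $k\ge2$.

Violations occur only within distance $2$ of the ends of the slit, so the swap error is $O(W^{-2})$. The squares of radii $2W,\dots,3W$ force at least $W$ distinct transitions to change. Every repair therefore costs at least $W/(2kL^2)\ge c/(kW)$. Letting $W\to\infty$ rules out every exponent larger than $1/2$. ∎
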